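# Representing Every Rational Polytope as the Least Core of a Weighted Voting Game with Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every non-empty rational polytope with an $L$-bit inequality description is affinely isomorphic to the least core of a weighted voting game with $O(L)$ players and integer weights $O(L)$. The total weight $O(L^2)$ is optimal in the worst case, up to a constant factor. The quotas of these games are close to unanimity, and a constant number of heavy players brings the relative quota within $O(1/L)$ of any fixed rational number in $(0,1)$. It follows that non-emptiness of the $\varepsilon$-core is P-complete for unary weights. We also construct games of total weight $W_+$ whose least core value has denominator $2^{\Omega(\sqrt{W_+})}$, which is optimal up to a logarithmic factor in the exponent.

## 1 Introduction

This paper is concerned with weighted voting games whose weights are small integers. In such a game, a coalition wins when the votes of its members reach a quota. The *least core* of Maschler, Peleg, and Shapley [10] consists of the divisions of one unit of payoff that treat the worst-paid winning coalition as well as possible.

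Elkind et al. [6] proved that the least core is intractable for weights written in binary, and that a vector in it can be found in pseudo polynomial time. Pashkovich [11] gave a pseudo polynomial algorithm for the nucleolus. Tanaka and Matsui [14] described the whole least core as a projection of the optimal face of an LP of size $O(nW_+)$, where $n$ is the number of players and $W_+$ is the total weight. In their experiments, the computed vector was proportional to the weights in two practical games and in all random games with 18 players. Kurz, Napel, and Nohn [9] proved exact proportionality for sufficiently replicated games. These findings might suggest that the LPs arising from small weights are of a very special kind.

In this paper, we ask whether the formulation of Tanaka and Matsui can be reversed. Which linear programs are least core problems, and how many votes are needed to write one down? We obtain the following answers.

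- Every non-empty rational polytope with an $L$-bit description is, up to affine isomorphism, the least core of a near-unanimity game with $O(L)$ players and weights $O(L)$. The game is constructed in nearly linear time (Theorem 1).
- Total weight $\Omega(L^2)$ is necessary in the worst case, even for trapezoids (Theorem 2).
- Non-emptiness of the $\varepsilon$-core is P-complete for unary weights (Corollary 3).
- The largest denominator of a least core value at total weight at most $W$ lies between $2^{\Omega(\sqrt W)}$ and $2^{O(\sqrt W\log W)}$ (Theorem 4).

In Section 7, we move the quota away from unanimity at the cost of a constant number of heavy players.

The closest results known to us are universality theorems for other LPs. De Loera and Onn [4] represented every rational polytope as a 3-way transportation polytope. Průša and Werner [12] reduced linear programming in nearly linear time to relaxations of set cover and related problems. Ding, Kyng, and Zhang [5] did so for two-commodity flow and polynomially bounded LPs, sharpening a reduction of Itai. In those problems, an array, a set system, or a graph records which variable occurs in which constraint. A voting game has only a list of numbers.

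Incidences can be written into the digits of numbers, as in the reduction of Garey and Johnson [7] to 4-Partition, and we use this idea in Section 3. Applied directly, it produces weights of superlinear size, since it avoids accidental coincidences between sums. We permit such coincidences and make them harmless by forcing the payoffs to follow a concave quadratic function. The use of a quadratic to single out the intended solutions of a linear equation goes back to Behrend [2] and Strassen [13]. Our wiring uses the network of Beneš [3].

## 2 Notations and Definitions

A *game* $G=[q;w_1,\dots,w_n]$ consists of positive integers with $q\le W_+=\sum_i w_i$. Its player set is $N=\{1,\dots,n\}$. For a function $f$ and a set or list $S$, we write $f(S)$ for the sum of $f$ over $S$, counting repetitions. A coalition $S$ wins if $w(S)\ge q$.

We call $W_+-q$ the *capacity*, and call $J\subseteq N$ *light* if $w(J)\le W_+-q$. The light sets are the complements of the winning coalitions. Hence the usual least core program can be written as

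$$
\text{P1:}\quad \min\ \varepsilon\quad\text{s.t.}\quad x(J)\le\varepsilon\ \ (J\text{ light}),\qquad x(N)=1,\qquad x\ge0 .
$$

The *$\varepsilon$-core* is the set of vectors $x$ that are feasible for a given $\varepsilon$. The optimal value $\varepsilon^*$ is the *least core value*, and the $\varepsilon^*$-core is the *least core*.

Let $P=\{y\in\mathbb R^d\mid Ay\le b\}$ be bounded and possibly empty. We assume that $A$ and $b$ are integral, that $A$ has no zero column, and that $(A\mid b)$ has no zero row. The *size* $L$ of the system is the total binary length of the non-zero entries of $(A\mid b)$ and of their row and column indices. Since these entries occupy distinct positions, there are $O(L/\log L)$ of them. Cramer's rule gives $|y_i|\le 2^L$ on $P$.

A game *represents* $P$ if the projection of its least core onto some $d$ coordinates is injective and has image $\gamma P+\tau$, where $\gamma>0$ and $\tau\in\mathbb R^d$. The least core is then affinely isomorphic to $P$.

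## 3 Games from Colored Systems

In this section, we introduce a class of linear systems and convert each of them into a game.

### 3.1 Colored systems

A *colored system* has a finite set of *items*. Each item $i$ has a color, an integer *address* $a(i)$, and a real variable $z_i$. One item $e$ has a color of its own and address $0$, and its variable is fixed to a number $E>0$. The other constraints are *relations*

$$z(I')=z(I)\qquad\text{or}\qquad z(I')\le z(I),$$

where $I$ and $I'$ are possibly empty lists of at most four items, with repetitions allowed. The *type* of a relation consists of the color sequences of $I$ and $I'$ and the number $a(I')-a(I)$.

A list $I$ is *best* for $z$ if $z(J)\le z(I)$ for every list $J$ that has the same color sequence and satisfies $a(J)\le a(I)$. The system is *admissible* if the following conditions hold.

1. Every item occurs in a relation that is an equation.
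2. Every solution $z$ satisfies $|z_i|\le E$ for all $i$.
3. For every solution $z$, both lists of every relation are best for $z$.

Fix an admissible system with $O(1)$ colors and types, at most $m$ relations, and addresses of absolute value at most $m/4$, where $m$ is a positive integer.

### 3.2 Rules

We add an item $o$ with a new color and address $0$. For every relation $\varphi$, with lists $I,I'$, we add an item $s_\varphi$ of address $-a(I)$. The items $s_\varphi$ receive new colors, one for each type. The following lists, padded to length five, are called *rules*:

$$
K_o=(o,o,o,o,o),\qquad K_\varphi=(I,s_\varphi,o,\dots,o),\qquad K'_\varphi=(I',s_\varphi,o,\dots,o).
$$

All rules are called *tight*, except $K'_\varphi$ when $\varphi$ is an inequality. Every item occurs in a tight rule. By setting $z_o=0$ and $z_{s_\varphi}=-z(I)$, we identify the solutions of the colored system with those of

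$$
z_e=E,\qquad z(K)\le0\ \text{ for all rules }K,\qquad z(K)=0\ \text{ for all tight rules }K. \tag{1}
$$

All items now satisfy $|a(i)|\le m$, and all solutions satisfy $|z_i|\le4E$.

The *profile* of a rule consists of its multiset of colors and its total address. There are $O(1)$ profiles. Every solution of (1) has the following property.

$$
\text{If }J\text{ has the multiset of colors of a rule }K\text{ and }a(J)\le a(K),\text{ then }z(J)\le0. \tag{2}
$$

This is clear for $K=K_o$. Otherwise $K$ belongs to a relation $\varphi$, and $J$ contains exactly one item $s_\psi$, where $\psi$ has the same type as $\varphi$. The corresponding rule $\tilde K$ of $\psi$ has the same profile as $K$. Delete $s_\psi$ and the copies of $o$ from both $J$ and $\tilde K$. Condition 3 then gives $z(J)\le z(\tilde K)\le0$.

### 3.3 The game

Number the colors $1,\dots,C$ so that $e$ has color $C$. Put $F=6^C$, and for an item $i$ of color $c$ put

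$$g(i)=F+6^c+\tfrac15 .$$

For a list of five items, the sum of $g$ is an integer at most $10F+1$. By uniqueness of base 6 expansions, this sum determines the multiset of colors. Define the integers

$$\Lambda=500F,\qquad T=\Lambda g(e)+1,\qquad M=\Lambda m .$$

Both $\Lambda$ and $T$ are $O(1)$. The game has the following *kinds* of players.

| kind | weight |
|---|---|
| coin | $M$ |
| item $i$ | $w(i)=Mg(i)+m+11m\,(g(e)-g(i))+a(i)$ |
| judge of the profile of a rule $K$ | $TM-w(K)$ |

The number $w(K)$ depends only on the profile of $K$. We have $w(e)=Mg(e)+m$, and

$$11m\le w(i)-Mg(i)\le13Fm\qquad(i\ne e).$$

Since $65Fm<M/5$, every rule satisfies

$$
Mg(K)<w(K)<M\left(g(K)+\tfrac15\right)<TM/2. \tag{3}
$$

The player set is a disjoint union of *blocks*. Fix a constant integer $\nu\ge5$ and take $\nu$ copies of each of the following:

- (B1) $T$ coins;
- (B2) $\Lambda$ players of kind $e$;
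- (B3) for each profile, its judge and $g(K)$ coins, where $K$ is a rule with this profile;
- (B4) for each tight rule $K$, the judge of its profile and five players of the kinds listed in $K$.

Let $R$ be the total number of blocks, and put $q=W_+-TM$, so that the capacity is $TM$. Every block has weight in $(TM/2,\,TM]$. Thus every block is light, and $q/W_+>1-2/R$. There are $O(m)$ players, each of weight $O(m)$.

### 3.4 The least core

Some block receives at least $1/R$ of the total payoff, so $\varepsilon^*\ge1/R$. Equality holds if and only if the system

$$
x\ge0,\qquad x(B)=T\ \ (B\text{ a block}),\qquad x(J)\le T\ \ (J\text{ light}) \tag{4}
$$

has a solution. In that case, its solutions are the least core vectors multiplied by $RT$. We show that the solutions of (4) are exactly the vectors

$$
x(\text{coin})=1,\qquad x(\text{judge of }K)=T-g(K),\qquad x(i)=g(i)+\frac{z_i}{\Lambda E}, \tag{5}
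$$

where $z$ solves (1).

First, let $x$ solve (4). Exchanging two players of the same kind between two blocks leaves both blocks light, so these players have equal payoffs. Every block has several copies, and hence $x$ is constant on each kind. Blocks (B1) and (B3) give the first two formulas of (5). Define $z$ by the third. Then (B2) gives $z_e=E$, and (B4) gives $z(K)=0$ for tight rules. Every kind has at least five players, so any rule can be realized together with its judge as a light set. This gives $z(K)\le0$, and $z$ solves (1).

Conversely, let $z$ solve (1), and define $x$ by (5). Then $x\ge0$, and each block receives $T$. Every player other than a judge receives at most its weight divided by $M$. Therefore a light set without a judge receives at most $T$.

By (3), any other light set contains exactly one judge, say that of the rule $K$. Let it also contain $h$ coins and a list $J$ of items. Then

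$$w(J)+hM\le w(K), \tag{6}$$

and we must prove $x(J)+h\le g(K)$. By (3) and (6), we have $g(J)+h<g(K)+\frac15$. Both sides are multiples of $\frac15$, so $g(J)+h\le g(K)$. In particular, $J$ has at most nine entries.

If $g(J)+h<g(K)$, then

$$x(J)+h\le g(K)-\tfrac15+36/\Lambda<g(K).$$

If $g(J)+h=g(K)$, then $g(J)$ is an integer, so $J$ has zero or five entries. The first case is immediate. In the second, (6) simplifies to

$$11mh+a(J)\le a(K).$$

Since $a(K)-a(J)\le10m$, we get $h=0$. Thus $J$ has the colors of $K$ and $a(J)\le a(K)$. Property (2) gives $x(J)\le g(K)$, as required.

This verification of the light sets does not depend on how many players of each kind are present. We have proved the following statement.

**Proposition A.** *For an admissible system as in Section 3.1, the game above has $O(m)$ players, weights $O(m)$, and $\varepsilon^*\ge1/R$. Equality holds if and only if the system has a solution. In that case, (5) divided by $RT$ is an affine bijection from the solution set onto the least core.*

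## 4 Colored Systems from Polytopes

In this section, we convert a bounded system $Ay\le b$ of size $L$ into an admissible colored system with $m=O(L)$.

In relations, we write the name of an item for its variable. A bounded number of equations will be called *special*. At the end of the construction, each item occurring in a special equation receives a color of its own. This makes the lists of the special equations best. It cannot spoil any other best list, because it only removes competing lists.

### 4.1 A normal form

Put $\kappa=\lceil(\log_2L)/2\rceil$. Introduce a variable $y_0=1$ to carry the right-hand sides, and move terms so that both sides of each inequality have non-negative coefficients. Evaluate each product of a coefficient and a variable by Horner's rule in base $2^\kappa$, and add the products one at a time. An empty side is evaluated as $0y_0+0y_0$. Finally, distribute the uses of each variable over a chain of copies.

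Apart from $y_0=1$, every constraint now has one of the forms

$$
y=\theta y'+\theta'y''\quad(\theta,\theta'\in\{0,1,\dots,2^\kappa\}),\qquad\qquad y\le y'. \tag{7}
$$

There are $O(L/\log L)$ variables and constraints, and each variable has $O(1)$ occurrences. Every new variable equals a linear form in $y_0,\dots,y_d$ with coefficients in $[0,2^L]$. Hence the solutions correspond bijectively to the points of $P$, and all their coordinates have absolute value at most $2^{3L}$.

Let $k$ be the least integer greater than $\kappa$ such that there are at most $2^k$ variables and at most $2^k$ constraints. Number each of these two families consecutively from $0$. We have $k\ge2$ and $(k+1)2^k=O(L)$. Define

$$
\Delta=2^{3L+k},\quad H_1=16\Delta,\quad H_2=2^{2k+6}H_1,\quad H_3=2^{2k+3}H_2,\quad E=2^{2k+8}H_3 .
$$

Then $E=2^t$ with $L\le t=O(L)$. These large numbers will occur only as values of variables, never as addresses.

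### 4.2 Powers of two

Besides $e$, we introduce items $c_0,\dots,c_t$. The item $c_i$ has address $-i$ and one of three colors, according to $i\bmod3$. We impose

$$
e+c_t=0,\qquad c_1=2c_0,\qquad c_{i+2}+2c_i=3c_{i+1}\quad(0\le i\le t-2). \tag{8}
$$

The first two equations are special. The others say that $c_{i+1}-2c_i$ is independent of $i$. Since $z_e=2^t$, the unique solution is $c_i=-2^i$.

Both lists of the $i$th non-special equation have their indices in $\{i,i+1,i+2\}$. Put $\mu=7\cdot2^i/3$ and $f(l)=2^l-\mu l$. Since

$$f(l+3)-f(l)=7(2^l-2^i),$$

each of $i,i+1,i+2$ minimizes $f$ on its residue class modulo 3. A competing list has the same residues and at least the same sum of indices. Its sum of $2^l=f(l)+\mu l$ is therefore at least as large, and its sum of values $-2^l$ is at most as large. Thus both lists are best.

### 4.3 Sites and the potential

A *site* is an integer triple $\sigma=(j,u,v)$ with

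$$0\le j\le k,\qquad0\le u\le2^{k-j+1},\qquad0\le v\le2^{j+1}.$$

We call $j$ its *layer*. Define

$$
a(\sigma)=2^{k+8}j+2^{j+4}u+v,\qquad Q(\sigma)=4^ju^2+2^{k-j}v^2,
$$

and define the *potential*

$$p(\sigma)=H_3\,a(\sigma)-H_2\,j^2-H_1\,Q(\sigma).$$

There are $O(L)$ sites. They satisfy

$$
2^{j+4}u+v<2^{k+6},\qquad 0\le a(\sigma)<(k+1)2^{k+8}=O(L),\qquad 0\le Q(\sigma)\le8\cdot4^k. \tag{9}
$$

Each site $\sigma$ will carry $O(1)$ items, numbered consecutively, all with address $a(\sigma)$. The color of such an item records its number, the residues of $j,u,v$ modulo 7, whether $u=0$, and whether $v=0$. These colors are distinct from those of Section 4.2.

A list of at most four such items is *compact* if

- its layers differ pairwise by at most 3;
- all its entries with $(u,v)\ne(0,0)$ lie in one layer;
- its non-zero $u$-coordinates differ pairwise by at most 3, and so do its non-zero $v$-coordinates.

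**Lemma B.** *Suppose that every item $i$ at every site $\sigma$ satisfies $|z_i-p(\sigma)|\le\Delta$. Then every compact list is best for $z$.*

*Proof.* We begin with an elementary fact. Let the integers $f_1,\dots,f_r$ differ pairwise by at most 3. Let $\delta_1,\dots,\delta_r$ be multiples of 7, not all zero, with sum zero. Then

$$
\sum(f_i+\delta_i)^2-\sum f_i^2=\sum\delta_i^2+2\sum\delta_i(f_i-f_1)\ge\sum|\delta_i|\,(|\delta_i|-6)>0. \tag{10}
$$

Let $I$ be compact, and let $J\ne I$ have the same color sequence and $a(J)\le a(I)$. Write

$$z(I)-z(J)=H_3D_3+H_2D_2+H_1D_1+D_0 .$$

Here $D_3=a(I)-a(J)\ge0$. The integers $D_2$ and $D_1$ are the increases of $\sum j^2$ and $\sum Q$ from $I$ to $J$. We have $|D_2|\le4k^2$, $|D_1|\le32\cdot4^k$, and $|D_0|\le8\Delta$. By the choice of $H_1,H_2,H_3$, it suffices to show that $(D_3,D_2,D_1)$ is lexicographically positive.

Suppose $D_3=0$. By the first inequality of (9), the two lists have the same sum of layers. If their layer sequences differ, then (10) gives $D_2>0$.

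Otherwise $D_2=0$. The entries with $(u,v)=(0,0)$ then agree, and all other entries of both lists lie in one layer $j$. In this layer, four $v$-coordinates sum to less than $2^{j+4}$. Hence the lists have the same $\sum u$ and the same $\sum v$. Their zero coordinates are in the same positions, and some site differs because $J\ne I$. Applying (10) to the non-zero $u$-coordinates and to the non-zero $v$-coordinates, whichever have changed, gives $D_1>0$. ∎

### 4.4 Forcing the potential

Place an item $Y(\sigma)$ at every site. Whenever all four points are sites, impose

$$
Y(\sigma+3\delta)+3Y(\sigma+\delta)=3Y(\sigma+2\delta)+Y(\sigma) \tag{11}
$$

for $\delta=(0,1,0)$ and $\delta=(0,0,1)$, and also for $\delta=(1,0,0)$ when $\sigma=(j,0,0)$. Whenever $j<k$ and $(j,2u,v)$ is a site, impose

$$
Y(j,2u,v)+Y(j,0,v)+Y(j+1,0,0)=Y(j+1,u,2v)+2Y(j,0,0). \tag{12}
$$

All lists in (11) and (12) are compact. Each of the functions $a$, $j^2$, and $Q$ satisfies both equations. For (11), this holds because the functions are at most quadratic on the lines concerned. In (12), their sums on either side are, respectively,

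$$
2^{k+8}(3j+1)+2^{j+5}u+2v,\qquad 2j^2+(j+1)^2,\qquad 4^{j+1}u^2+2^{k-j+1}v^2 .
$$

Thus $p$ satisfies (11) and (12), and their address differences are zero.

Next, we impose $Y(\sigma)=p(\sigma)$ at $(1,0,0)$, at $(2,0,0)$, and at the nine sites $(0,u,v)$ with $u,v\in\{0,1,2\}$. At each of these sites, $p(\sigma)$ is a sum of at most two powers of two minus another such sum, and all the powers lie in $[1,E]$. Each condition can therefore be written as a special equation using the items $c_i$.

These equations force $Y=p$ everywhere. Indeed, the eleven values and (11) determine $Y$ on the line $(j,0,0)$ and on layer $0$. Given layer $j$, equation (12) determines $Y(j+1,u,v)$ for all $u$ and for $v=0,2,4$. By (11), $Y(j+1,u,\cdot)$ is a polynomial of degree at most two, so all of layer $j+1$ is determined.

### 4.5 Wiring

All further items are called *registers*. The *content* of a register $X$ at a site $\sigma$ is $X-Y(\sigma)$. We can express the following conditions by relations with compact lists and address difference zero.

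- **(R1)** An equation or inequality between two sums of at most four contents at one site $\sigma$. We pad the shorter side with copies of $Y(\sigma)$.
- **(R2)** Equality of the contents of $X$ at $\sigma$ and $X'$ at $\sigma'$, where the sites are equal or differ by one in $u$ or in $v$. We use $X+Y(\sigma')=X'+Y(\sigma)$.
- **(R3)** Equality of the contents of $X$ at $(j,2u,v)$ and $X'$ at $(j+1,u,2v)$. We use (12) with its first entries on the left and right replaced by $X$ and $X'$.

Store the variable $y_u$ of the normal form as the content of a register $X_u$ at $(0,u,0)$. The special equation $X_0+c_0=Y(0,0,0)$ expresses $y_0=1$. Constraint number $u'$ will be checked at $(0,u',0)$.

For $0\le u,\ell<2^k$, the *track* $\pi(u,\ell)$ is the sequence of sites

$$(j,u_j,v_j)=\left(j,\ \lfloor u/2^j\rfloor,\ \lfloor\ell/2^{k-j}\rfloor\right),\qquad j=0,\dots,k.$$

It leads from $(0,u,0)$ to $(k,0,\ell)$. Using fresh registers and (R2), (R3), (R2), a content can be copied in either direction along

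$$
(j,u_j,v_j),\quad(j,2u_{j+1},v_j),\quad(j+1,u_{j+1},2v_j),\quad(j+1,u_{j+1},v_{j+1}).
$$

Each occurrence of variable $u$ in constraint $u'$ gives a pair $(u,u')$. Group the pairs by the rank of the occurrence among those of its variable and by its position in the constraint. This gives $O(1)$ groups, each with distinct first entries and distinct second entries. By the routing theorem of Beneš (see the Appendix), the pairs in a group can be given labels $\ell$ such that their tracks $\pi(u,\ell)$ are pairwise disjoint, and so are their tracks $\pi(u',\ell)$.

Consider an occurrence with coefficient $\theta$, where an unwritten coefficient in (7) is 1. Along $\pi(u,\ell)$ we carry two contents, equal in layer $j$ to

$$y_u\qquad\text{and}\qquad\lfloor\theta/2^{k-j}\rfloor\,y_u .$$

The second starts at zero, since $\theta<2^k$. On arrival in each new layer, we double it and add $y_u$ if the next binary digit of $\theta$ is 1, using (R1). In layer $k$ it equals $\theta y_u$. We copy this content backwards along $\pi(u',\ell)$ to $(0,u',0)$. There we impose the constraint (7) on the arriving contents by (R1).

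Every site lies on $O(1)$ tracks, and every intermediate site is equal or adjacent to a track site in its own layer. Thus each site carries $O(1)$ items, and there are $O(L)$ relations and $O(1)$ colors. All non-special relations have address difference $0$ or $\pm1$, so there are $O(1)$ types. Every item occurs in an equation.

In any solution, the items $c_i$ and $Y(\sigma)$ have the values found above. Every register has its intended content, and the contents of the $X_u$ satisfy the normal form. Conversely, each solution of the normal form gives exactly one solution of the colored system.

All contents have absolute value at most $\Delta$. Lemma B and Section 4.2 therefore give condition 3 of admissibility. An item at $\sigma$ has absolute value at most $H_3(a(\sigma)+1)\le E$ by (9), which gives condition 2. We have proved the following statement.

**Proposition C.** *The colored system above is admissible. It has $O(1)$ colors and types, $O(L)$ relations, and addresses of absolute value $O(L)$. The contents of $X_1,\dots,X_d$ define an affine bijection from its solution set onto $P$.*

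## 5 Size and Complexity of the Representation

In this section, we combine the two constructions and show that the resulting size cannot be improved.

Apply Proposition A to the system of Proposition C. By (5), a player of kind $X_i$, $1\le i\le d$, receives $y_i/(RT\Lambda E)$ plus a constant in the least core. Moreover $R\ge t\ge L$, since each relation gives a block.

The construction handles only addresses, colors, and indices of $O(\log L)$ bits. It consists of sorting, prefix sums, local substitutions, and $k$ rounds of two-coloring paths and even cycles. Each of these operations can be done in nearly linear time, and also in NC. Thus we obtain our main result.

**Theorem 1.** *Given a system $Ay\le b$ of size $L$ with bounded solution set $P$, one can construct an integer $R$ and a weighted voting game with*

$$n=O(L),\qquad\max_iw_i=O(L),\qquad q/W_+>1-2/L,$$

*such that $\varepsilon^*\ge1/R$, with equality if and only if $P\ne\emptyset$. If $P\neq\emptyset$, the game represents $P$. The construction takes time $L(\log L)^{O(1)}$ and can also be carried out in NC.*

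For a lower bound, consider the trapezoids

$$P_\theta=\{y\in\mathbb R^2\mid0\le y_2\le1,\ \ 0\le y_1\le1+\theta y_2\},\qquad\theta=1,2,\dots$$

The ratio $1+\theta$ of the longer parallel side to the shorter one is an affine invariant, and the size of $P_\theta$ is $\log_2\theta+O(1)$. Hence there are $2^{L-O(1)}$ pairwise non-isomorphic trapezoids of size at most $L$.

Up to the order of its players, a game is specified by a quota and a partition of its total weight. An integer $W$ has fewer than $\exp(\pi\sqrt{2W/3})$ partitions [1, Theorem 14.5]. Thus there are at most $W^2\exp(\pi\sqrt{2W/3})$ games with $W_+\le W$. Comparing the two counts gives the following result.

**Theorem 2.** *The least $W$ such that every non-empty polytope of size at most $L$ is affinely isomorphic to the least core of a game with $W_+\le W$ is $\Theta(L^2)$. The lower bound holds already for trapezoids.*

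Feasibility of linear inequalities in the unit cube is P-hard by the usual reduction from the circuit value problem (see [8]). In that reduction, a NOT gate is written as $y=1-y'$, and an AND gate as $y\le y'$, $y\le y''$, $y\ge y'+y''-1$. The inputs and the desired output are fixed. Theorem 1 reduces this problem to non-emptiness of the $(1/R)$-core. For unary weights, membership in P follows from [6] or [14].

**Corollary 3.** *Given a game with weights in unary and a rational number $\varepsilon$, deciding whether the $\varepsilon$-core is non-empty is P-complete under NC reductions.*

Theorem 1 also transfers running times. An algorithm computing $\varepsilon^*$ in time $O((n+\max_iw_i)^c)$, for some $c>1$, would decide feasibility of every bounded system of size $L$ in time $O(L^c)$.

## 6 Denominator of the Least Core Value

In this section, we study the number $\varepsilon^*$ itself. When a vector proportional to the weights lies in the least core, the denominator of $\varepsilon^*$ divides $W_+$. For example, the two practical values reported in [14] are $268/538$ and $90/345$. Let $\operatorname{den}(W)$ be the largest denominator of $\varepsilon^*$, in lowest terms, over all games with $W_+\le W$.

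Such a game has at most $\sqrt{2W}$ distinct weights. Averaging over players of equal weight reduces P1 to an LP with at most $\sqrt{2W}+1$ variables and integer coefficients of absolute value at most $W$. Cramer's rule gives $\operatorname{den}(W)\le2^{O(\sqrt W\log W)}$.

For a lower bound, take any $t\ge3$ and apply Section 3 to the admissible system (8) alone, with $E=2^t$ and $m=O(t)$. Let $x^*$ be the unique vector (5), regarded as a function on kinds. Let $\mathcal B$ contain one copy of each block.

We first show that every real function $x$ on kinds with $|x(B)|\le1$ for all $B\in\mathcal B$ satisfies $|x(c_0)|\le C_0$, where $C_0$ is independent of $t$ and $\nu$. Blocks (B1)–(B3) show that $x$ is $O(1)$ on the coin, on $e$, and on the judges. Then (B4) gives $x(K)=O(1)$ for every tight rule. In particular $x(o)=O(1)$. Subtracting the two rules of an equation shows that $x$ satisfies each equation of (8) with error $O(1)$. Hence $x(c_t)=O(1)$ and $x(c_{i+1})-2x(c_i)=O(i+1)$. It follows that

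$$
x(c_0)=2^{-t}x(c_t)-\sum_{i=0}^{t-1}2^{-i-1}\bigl(x(c_{i+1})-2x(c_i)\bigr)=O(1).
$$

By LP duality, there are numbers $\mu_B$ with $\sum_B|\mu_B|\le C_0$ such that $x(c_0)=\sum_B\mu_B\,x(B)$ for every function $x$ on kinds. Choose a constant $\nu\ge\max\{5,C_0\}$. Add one more player of kind $c_0$ to the game, keeping the capacity $TM$. In the new game, every vector $x$ that is constant on kinds satisfies

$$x(N)=\sum_{B\in\mathcal B}(\nu+\mu_B)\,x(B),$$

and all coefficients on the right are non-negative. By averaging, the least core contains a vector that is constant on kinds. Applying the identity to this vector and to $x^*$ gives

$$1\le\varepsilon^*\sum_B(\nu+\mu_B)=\varepsilon^*x^*(N)/T.$$

By Section 3.4, $x^*$ still pays at most $T$ to every light set, so $x^*/x^*(N)$ attains this bound. Therefore

$$
\varepsilon^*=\frac{T}{RT+x^*(c_0)}=\frac{T\Lambda\,2^t}{\bigl(RT\Lambda+\Lambda g(c_0)\bigr)2^t-1}.
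$$

The last denominator is odd, so reducing the fraction divides it by at most $T\Lambda$. The reduced denominator is thus at least $2^t$, while $W_+=O(t^2)$.

**Theorem 4.** *As $W\to\infty$, we have $2^{\Omega(\sqrt W)}\le\operatorname{den}(W)\le2^{O(\sqrt W\log W)}$.*

## 7 Other Quotas

In this section, we remove the near-unanimity of the quota. Fix a rational number $\alpha\in(0,1)$ and write $\alpha=r/(h+1)$ with integers $2\le r\le h$. Let $G$ be the game of Theorem 1, with the constant $\nu$ chosen so that $R>2h$. The proportional payoff vector shows that

$$\eta:=1-\varepsilon^*\ge q/W_+>1-1/h\ge(r-1)/h .$$

Add $h$ *heavy* players of weight $W_+$, and use the quota $(r-1)W_++q$. A coalition now wins if and only if it contains at least $r$ heavy players, or $r-1$ heavy players and a winning coalition of $G$. If the old players receive $s$ in total, the worst-paid winning coalition receives at most

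$$\min\left\{\frac{r(1-s)}h,\ \ \frac{(r-1)(1-s)}h+s\eta\right\}.$$

The first term is strictly decreasing in $s$, and the second is strictly increasing. They meet at $s=1/(1+h\eta)$. Since $1\le r-1<h$, the bound at this point is attained exactly when the heavy players are paid equally and the old players receive $s$ times a least core vector of $G$. Thus the new game represents the same polytope as $G$. Its relative quota is $\alpha-(1-q/W_+)/(h+1)$.

**Corollary 5.** *Fix a rational $\alpha\in(0,1)$. Every non-empty polytope of size $L$ is represented by a game with $O(L)$ players, total weight $O(L^2)$, and relative quota between $\alpha-1/L$ and $\alpha$. All but a constant number of players have weight $O(L)$. The constants depend on $\alpha$.*

## 8 Conclusion

We proved a converse to the pseudo polynomial size formulation of the least core. Up to affine isomorphism, least cores of weighted voting games include all non-empty rational polytopes, and $\Theta(L^2)$ votes are necessary and sufficient in the worst case for $L$-bit descriptions. The constants in our construction are very large, so it says nothing about games of practical size.

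Two questions remain open. Theorem 4 leaves a factor $\log W$ in the exponent. Corollary 5 approaches the relative quota $1/2$, but does not cover the exact simple majority quota $\lfloor W_+/2\rfloor+1$.

## Appendix: Routing in the Beneš Network

This appendix gives the standard routing argument [3] in our coordinates. Consider pairs $(u,u')$ of integers in $[0,2^k)$, with distinct first entries and distinct second entries. We choose the $k$ bits of their labels one at a time, starting with the most significant.

We maintain the following invariant. Among the pairs whose labels have the same first $j$ bits, the numbers $\lfloor u/2^j\rfloor$ are distinct, and so are the numbers $\lfloor u'/2^j\rfloor$. This holds for $j=0$.

Within such a class, at most two pairs share a value of $\lfloor u/2^{j+1}\rfloor$. Join any two that do, and do the same for $u'$. The resulting graph is a union of two matchings, so its components are paths and even cycles. A two-coloring supplies the next bit and preserves the invariant. For each $j$, the invariant says precisely that the tracks $\pi(u,\ell)$ use distinct sites in layer $j$, and that the tracks $\pi(u',\ell)$ do so as well.
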